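\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\supp}{supp}

\title{ReLU neural network approximation to convex interfaces\\ by second-layer breaking surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analytical ReLU neural network (NN) of Cai, Choi, and Liu places its $n$ first-layer breaking hyperplanes along a convex interface in $\R^d$, and resolves a curved interface to within $n^{-2/(d-1)}$. This paper asks what is gained by placing the second-layer breaking surface there instead. That surface is a level set of a sum of ReLUs with positive weights, and such sums are not dense among convex functions. We show that it nevertheless approximates every positively curved $C^\beta$ interface, $\beta>2$, with the exponent $\min\{\beta/(d-1),2\}$, and that weights of both signs cannot improve this exponent. We also show that a positively curved algebraic interface is exactly a level set of a finite sum of convex ridge functions. Curvature is essential: for one smooth, strictly convex algebraic interface, positive weights give no better than $n^{-2/(d-3)}$.
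\end{abstract}

\section{Introduction}

Let $\Omega=(0,1)^d$ with $d\ge2$, let $K\subset\Omega$ be a compact convex set with nonempty interior, and put $\Gamma=\partial K$. We study the step function
\begin{equation}\label{chi}
\chi(x)=\begin{cases}0,&x\in K,\\ 1,&x\in\Omega\setminus K.\end{cases}
\end{equation}
We write $K\in C^\beta_+$ if $\Gamma$ is of class $C^\beta$ and all its principal curvatures are positive.

With $\sigma(t)=\max\{0,t\}$, Cai, Choi, and Liu \cite{CCL} approximate \eqref{chi} by the three-layer NN function
\begin{equation}\label{formula}
\cN_g=1-\sigma(1-g),\qquad g(x)=\sum_{i=1}^n\sigma(a_i\cdot x-b_i).
\end{equation}
Their hyperplanes $a_i\cdot x=b_i$ carry the facets of a polytope close to $K$, and the common length of the $a_i$ is large. For $K\in C^2_+$, the theory of polytopal approximation \cite{Dudley,Gruber} then gives
\begin{equation}\label{polytope}
\|\chi-\cN_g\|_{L^p(\Omega)}^p\le Cn^{-2/(d-1)},
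\end{equation}
and further smoothness of $\Gamma$ does not help. The network has a second breaking surface, $\{g=1\}$, which in \cite{CCL} only marks the end of the transition layer. This surface is always convex, and it can have far more than $n$ facets (cf.\ \cite{PS}).

Faster rates are known when weights of both signs are allowed. For a $C^\beta$ interface, Petersen and Voigtlaender \cite{PV} obtained
\[
\|\chi-\cN\|_{L^p(\Omega)}^p\le Cn^{-\beta/(d-1)}
\]
with $n$ nonzero weights and a depth that grows with $\beta$. Four layers are used in \cite{CPV} for interfaces of Barron type. With three layers, one may approximate a defining function of $\Gamma$ by a shallow network and apply a steep ramp. The uniform estimates of \cite{Siegel,YZ} then give the exponent $\min\{\frac\beta d,\frac12+\frac3{2d}\}$, and for an algebraic interface, interpolation of ridge polynomials gives the exponent $2$. These constructions depend on cancellation, and the region they produce need not be convex.

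Positivity of the weights in \eqref{formula} looks like a serious restriction. The functions $g$ are input convex networks \cite{AXK} with one hidden layer, and they do not approximate all nonnegative convex functions, or even all such polynomials (see Subsection \ref{ss:flat}). In the homogeneous symmetric case the restriction passes to the level sets. Limits of the bodies $\{\sum_i|a_i\cdot x|\le1\}$ are the polars of zonoids, and for $d\ge3$ most symmetric bodies are not of this kind \cite[Section 3.5]{Schneider}. The sharp rates of \cite{BLM,Matousek,Siegel} apply only to those that are. For a general smooth body, we know of no earlier bound with positive weights that is better than the polytopal one.

This leads to two questions about \eqref{formula}:
\begin{itemize}
\item[(1)] How closely can the second-layer breaking surface follow a given convex interface?
\item[(2)] When does positivity of the weights cost anything?
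\end{itemize}
For $K\in C^\beta_+$ with $\beta>2$, we obtain the exponent $\min\{\beta/(d-1),2\}$. One more neuron in the second hidden layer turns this into an $L^p$ estimate for $\chi$ (Theorem \ref{t:main}). No three-layer network with a bounded second hidden layer has a better exponent, whatever the signs of its weights (Theorem \ref{t:lower}). Thus positivity is free under positive curvature. It can be very costly once the curvature vanishes somewhere (Theorem \ref{t:flat}). The dimension is fixed throughout, and the constants depend on it.

The method also gives an exact statement: a positively curved algebraic body is defined by one finite sum of convex functions of one variable (Theorem \ref{t:alg}). The closest earlier results use auxiliary variables. Helton and Nie \cite{HN} proved that such bodies are projections of spectrahedra, and Scheiderer \cite{Sch25} proved that they are second-order cone representable, even when the boundary is only Nash-smooth. For the bodies it covers, Theorem \ref{t:alg} implies both conclusions through the planar theorem of \cite{Sch21}.

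The underlying observation is that a convex ridge function which is active only on a small cap of $K$ acts on $\Gamma$ as a bump. We expand the constant $1$ on $\Gamma$ in bumps of all sizes, reserving at each size a positive amount that absorbs the negative corrections. Multilevel correction by bumps goes back to Floater and Iske \cite{FI}, and our Neumann series is in the spirit of Frazier and Jawerth \cite{FJ}. Dyadic layers of caps are used for a different problem of shallow approximation in \cite{YS}.

Section \ref{s:nn} fixes the notation and Section \ref{s:main} states the results. The expansion is constructed in Section \ref{s:lemma}, the remaining theorems are proved in Section \ref{s:rest}, and Section \ref{s:ex} contains examples.

\section{Three-layer ReLU NN functions with a convex breaking surface}\label{s:nn}

As in \cite{CCL}, a $d$--$n_1$--$n_2$--$1$ ReLU NN function is a composition $A_3\circ\sigma\circ A_2\circ\sigma\circ A_1$, where $A_1:\R^d\to\R^{n_1}$, $A_2:\R^{n_1}\to\R^{n_2}$, and $A_3:\R^{n_2}\to\R$ are affine. Let $\cG_n$ be the set of functions $g$ in \eqref{formula}. The $a_i$ are not normalized, so each neuron has its own nonnegative weight. Put
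\[
K_g=\{x\in\R^d:g(x)\le1\},\qquad \delta_n(K)=\inf\{d_H(K,K_g):g\in\cG_n,\ K_g\ne\emptyset\},
\]
where $d_H$ is the Hausdorff distance. To place the transition layer at $\partial K_g$, we use the $d$--$n$--$2$--$1$ function
\begin{equation}\label{two}
\cN_{g,\varepsilon}=\sigma\Big(\frac{g-1}{\varepsilon}\Big)-\sigma\Big(\frac{g-1}{\varepsilon}-1\Big).
\end{equation}
Like $\cN_g$, it takes values in $[0,1]$ and has convex sublevel sets, so it neither overshoots nor oscillates.

Write $D=d-1$. Fix a convex $\phi\in C^\infty(\R)$ with
\[
\phi=0\ \text{ on }(-\infty,0],\qquad \supp\phi''\subset[0,1],\qquad \int_{\R^D}\phi(1-|y|^2)\,dy=1.
\]
Then $\phi(t)=\int_0^1\sigma(t-b)\phi''(b)\,db$. Divide $[0,1]$ into $m$ equal intervals, and move the mass of $\phi''\,db$ in each interval to its barycenter. This gives a nonnegative combination $\phi_m$ of $m$ ReLUs. The function $b\mapsto\sigma(t-b)$ is convex, and it is affine on all but at most one of the intervals. Hence
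\begin{equation}\label{phim}
0\le\phi-\phi_m\le\|\phi''\|_\infty\,m^{-2}\quad\text{on }\R.
\end{equation}
We set $\phi_0=0$.

The norm of $C^s$ is the maximum of the supremum norms of the derivatives of order at most $s$ and, for noninteger $s$, the H\"older seminorms of the highest ones. We fix an even $\zeta\in C^\infty(\R)$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The letters $c$ and $C$ denote positive constants that are independent of $n$ and of the scale under discussion.

\section{Main results}\label{s:main}

\begin{lemma}\label{l:main}
Let $\beta>2$, $k=\lfloor\beta\rfloor+1$, and $K\in C^\beta_+$, and let $x_0$ be an interior point of $K$. If $\|u-1\|_{C^{k+1}(\R^d)}\le1/6$, then there are affine functions $\ell_{ji}$ and numbers $c_{ji}$ such that
\begin{equation}\label{expansion}
G:=\sum_{j=0}^\infty\sum_{i=1}^{N_j}c_{ji}\,\phi(\ell_{ji})=u\quad\text{on }\Gamma,
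\end{equation}
with the following properties:
\begin{itemize}
\item[(a)] $N_j\le C2^{jD}$, $\ 0\le c_{ji}\le C2^{-j\beta}$, and $|\nabla\ell_{ji}|\le C4^j$;
\item[(b)] $\ell_{ji}\le C$ on $K$ and $\ell_{ji}(x_0)\le0$;
\item[(c)] for each $j$ and each $x\in K$, at most $C$ of the numbers $\ell_{ji}(x)$ are positive.
\end{itemize}
\end{lemma}

\begin{proof}
See Section \ref{s:lemma}.
\end{proof}

\begin{theorem}\label{t:main}
Let $\beta>2$ and $K\in C^\beta_+$, let $x_0$ be an interior point of $K$, and put
\[
\varepsilon_n=\begin{cases}n^{-\beta/(d-1)},&\beta<2(d-1),\\ n^{-2}\log^3n,&\beta=2(d-1),\\ n^{-2},&\beta>2(d-1).\end{cases}
\]
For all large $n$ there is $g\in\cG_n$ such that
\[
K\subset K_g\subset x_0+(1+C\varepsilon_n)(K-x_0)
\quad\text{and}\quad
\|\chi-\cN_{g,\varepsilon_n}\|^p_{L^p(\Omega)}\le C\varepsilon_n\quad(1\le p<\infty).
\]
In particular, $\delta_n(K)\le C\varepsilon_n$.
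\end{theorem}

\begin{proof}
Apply Lemma \ref{l:main} with $u=1$. For $\lambda\ge2$, put
\[
m_j=\lfloor\lambda2^{-j(\beta+D)/3}\rfloor,\qquad g=\sum_{j,i}c_{ji}\,\phi_{m_j}(\ell_{ji}).
\]
Let $J$ be the last index with $m_J\ge1$, so that $\lambda\asymp2^{J(\beta+D)/3}$, and let $\Sigma=\sum_{j\le J}2^{j(2D-\beta)/3}$. By (a), $g$ is a sum of at most $\sum_jN_jm_j\le C\lambda\Sigma$ ReLUs. By \eqref{phim} and (a)--(c),
\[
0\le1-g\le C\sum_{j\le J}2^{-j\beta}m_j^{-2}+C2^{-J\beta}\le C\lambda^{-2}\Sigma\quad\text{on }\Gamma.
\]
In the three cases that define $\varepsilon_n$, the pair $(\lambda\Sigma,\lambda^{-2}\Sigma)$ is comparable to
\[
(2^{JD},2^{-J\beta}),\qquad(\lambda\log\lambda,\lambda^{-2}\log\lambda),\qquad(\lambda,\lambda^{-2}),
\]
respectively. So $\lambda$ can be chosen to give $g\in\cG_n$ and $1-C\varepsilon_n\le g\le1$ on $\Gamma$.

By convexity, $g\le1$ on $K$. Since $g(x_0)=0$, convexity also gives $g(x_0+t(x-x_0))\ge t(1-C\varepsilon_n)$ for $x\in\Gamma$ and $t\ge1$. Thus $g\ge1+\varepsilon_n$ outside $x_0+(1+C'\varepsilon_n)(K-x_0)$. This proves the inclusions. It also shows that $\cN_{g,\varepsilon_n}=\chi$ outside a shell of volume $O(\varepsilon_n)$, on which the error is at most $1$.
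\end{proof}

For an algebraic interface, finitely many directions suffice. Put $I(a)=\{a\cdot x:x\in K\}$.

\begin{theorem}\label{t:alg}
Let $K\in C^\infty_+$. Suppose that a polynomial $F$ is positive in the interior of $K$ and that $F=0$ and $\nabla F\ne0$ on $\Gamma$. Then there are unit vectors $a_1,\dots,a_N$ and convex functions $\psi_i:\R\to\R$, each equal to a polynomial on $I(a_i)$, such that
\[
K=\Big\{x\in\R^d:\sum_{i=1}^N\psi_i(a_i\cdot x)\le0\Big\}.
\]
\end{theorem}

The proof gives no bound on $N$. The next theorem shows that the rate in Theorem \ref{t:main} is exact for every body when $\beta>2(d-1)$, and exact up to logarithms in the worst case otherwise. It also shows that the second neuron in \eqref{two} is needed.

\begin{theorem}\label{t:lower}
Let $1\le p<\infty$.
\begin{itemize}
\item[(i)] If $K\in C^2_+$, then every $d$--$n$--$n_2$--$1$ ReLU NN function satisfies $\|\chi-\cN\|^p_{L^p(\Omega)}\ge c(nn_2)^{-2}$. Moreover, $\delta_n(K)\ge cn^{-2}$.
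\item[(ii)] If $K\in C^2_+$, then $\|\chi-\cN_g\|^p_{L^p(\Omega)}\ge cn^{-2/(d-1)}$ for every $g\in\cG_n$. If also $d\ge3$, then every $d$--$n$--$1$--$1$ ReLU NN function satisfies $\|\chi-\cN\|^p_{L^p(\Omega)}\ge cn^{-1}$.
\item[(iii)] Fix $\beta>2$, $n_2$, and a $C^\beta$ neighborhood of a ball in $\Omega$. For every large $n$, the neighborhood contains a body $K\in C^\beta_+$ for which every $d$--$n$--$n_2$--$1$ ReLU NN function satisfies $\|\chi-\cN\|^p_{L^p(\Omega)}\ge c(n\log n)^{-\beta/(d-1)}$.
\end{itemize}
\end{theorem}

Smoothness and strict convexity cannot replace positive curvature. Since $\delta_n$ does not involve $\Omega$, we drop the condition $K\subset\Omega$ in the next statement and in Section \ref{s:ex}.

\begin{theorem}\label{t:flat}
Let $d\ge4$ and $Q(y)=|y|^6+\frac16\operatorname{Re}(y_1+\mathrm{i}y_2)^6$ for $y\in\R^2$. The body
\[
K=\{(w,y)\in\R^{d-2}\times\R^2:|w|^2+Q(y)\le1\}
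\]
is strictly convex with real analytic boundary, and $\delta_n(K)\ge cn^{-2/(d-3)}$.
\end{theorem}

\section{Proof of Lemma \ref{l:main}}\label{s:lemma}

We treat one cap in Subsection \ref{ss:cap}, all caps of one size in Subsection \ref{ss:scale}, and all sizes in Subsection \ref{ss:all}. Put
\[
\gamma=\min\{1,\beta-2\},\qquad \|v\|_{s,r}=\|v(r\,\cdot)\|_{C^s(\R^d)}.
\]
A parameter $\tau\in(0,1)$ will be fixed at the end. Constants that may depend on it are written $C_\tau$. All other constants are independent of $\tau$.

\subsection{One cap}\label{ss:cap}

For each $\xi\in\Gamma$, compactness and positive curvature provide an affine bijection $A_\xi:\R^D\times\R\to\R^d$ with $A_\xi(0,0)=\xi$ and the following properties, uniformly in $\xi$. The linear part of $A_\xi$ and its inverse are bounded. In a fixed ball about the origin, $A_\xi^{-1}K$ is given by $z\ge f_\xi(y)$, where $f_\xi$ is bounded in $C^\beta$ and has second-order Taylor polynomial $|y|^2$. Moreover,
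\begin{equation}\label{inside}
A_\xi^{-1}K\subset\{z\ge c|y|^2\}.
\end{equation}
Indeed, this holds near the origin by Taylor's formula. A fixed contraction toward the origin maps the bounded convex set $A_\xi^{-1}K$ into its part near the origin, so it holds everywhere with a smaller $c$.

\begin{lemma}\label{l:cap}
There is a constant $R$ with the following property. For all small $r$ and all $\xi\in\Gamma$, there are at most $C_\tau$ affine functions $\ell_q$, points $x_q$, and a number $0<\alpha\le C_\tau$ such that
\begin{equation}\label{caps}
|\nabla\ell_q|\le C_\tau r^{-2},\qquad \ell_q\le C_\tau\ \text{ on }K,\qquad \ell_q\le0\ \text{ on }K\setminus B(\xi,Rr),
\end{equation}
and every $v\in C^{k+1}(\R^d)$ supported in the closed ball $B(\xi,2\sqrt d\,r)$ satisfies
\begin{equation}\label{local}
\alpha\sum_qv(x_q)\phi(\ell_q)=v+e'+e''\quad\text{on }\Gamma.
\end{equation}
Here $e'$ and $e''$ depend linearly on $v$, are supported in $B(\xi,Rr)$, and obey
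\[
\|e'\|_{k,r}\le C\tau\|v\|_{k+1,r},\qquad \|e''\|_{\beta,r}\le C_\tau r^\gamma\|v\|_{k+1,r}.
\]
\end{lemma}

\begin{proof}
Use the coordinates $x=A_\xi(ry,r^2z)$, in which \eqref{inside} is unchanged. Near $\xi$, the interface is the graph of $f(y)=r^{-2}f_\xi(ry)$. On any fixed ball in $\R^D$, Taylor's formula and scaling give, for small $r$,
\begin{equation}\label{near}
\big\|f-|y|^2\big\|_{C^\beta}\le Cr^\gamma.
\end{equation}
Assume $\|v\|_{k+1,r}\le1$, and put $V(y,z)=v(x)$ and $w(y)=V(y,|y|^2)$. Both functions vanish for $|y|\ge R_0$, where $R_0$ is a constant, and both have $C^{k+1}$ norm at most $C$. For a mesh size $h$ that will depend only on $\tau$, define
\[
\ell_q=1-\tau^{-2}(z-2q\cdot y+|q|^2),\qquad H=(h/\tau)^D\sum_{q\in h\mathbb Z^D,\ |q|\le R_0}w(q)\,\phi(\ell_q).
\]
Thus $H$ is the left side of \eqref{local}, where $x_q$ has coordinates $(q,|q|^2)$. If $\ell_q>0$ at a point of $K$, then $c|y|^2\le z<1+2R_0|y|$ there. Hence $|y|\le R_1$ and $0\le z\le R_1$ for a constant $R_1\ge R_0+1$. This proves \eqref{caps}.

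On the paraboloid $z=|y|^2$ we have $\ell_q=1-|y-q|^2/\tau^2$. So $H(y,|y|^2)$ is a Riemann sum for $w*\varphi_\tau$, where $\varphi_\tau(y)=\tau^{-D}\phi(1-|y|^2/\tau^2)$ is a smooth probability density supported in $|y|\le\tau$. In $C^k$, the convolution differs from $w$ by at most $C\tau$, and the Riemann sum differs from the convolution by at most $C_\tau h$. For small $h$, the function
\[
E'(y)=(H-V)(y,|y|^2)
\]
therefore satisfies $\|E'\|_{C^k}\le C\tau$. It vanishes for $|y|>R_1$.

For $|y|\le R_1+1$, put
\begin{align*}
E''(y)&=(H-V)(y,f(y))-(H-V)(y,|y|^2)\\
&=\big(f(y)-|y|^2\big)\int_0^1\partial_z(H-V)\big(y,\,tf(y)+(1-t)|y|^2\big)\,dt.
\end{align*}
This also vanishes for $|y|>R_1$, and we extend it by zero. Since $\|\partial_z(H-V)\|_{C^k}\le C_\tau$ and $k>\beta$, the integral has $C^\beta$ norm at most $C_\tau$. By \eqref{near}, $\|E''\|_{C^\beta}\le C_\tau r^\gamma$.

Set $e'(x)=E'(y)\zeta(rz)$ and $e''(x)=E''(y)\zeta(rz)$. Because $(y,rz)=A_\xi^{-1}(x)/r$, these functions have the stated norms and supports once $R$ is large enough. For small $r$, every point of $\Gamma\cap B(\xi,Rr)$ lies on the graph of $f$ and has $|rz|\le1$, so \eqref{local} holds there. On the rest of $\Gamma$, all terms of \eqref{local} vanish.
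\end{proof}

\subsection{Caps of one size}\label{ss:scale}

Take a smooth $\theta\ge0$, supported in $[-1,1]^d$, whose integer translates sum to $1$. At most $Cr^{-D}$ of the functions $\theta_\nu(x)=\theta(x/r-\nu)$, $\nu\in\mathbb Z^d$, have support meeting $\Gamma$. For each of these, choose $\xi_\nu\in\Gamma\cap\supp\theta_\nu$. The balls $B(\xi_\nu,Rr)$ have overlap bounded independently of $r$ and $\tau$.

Given $v\in C^{k+1}(\R^d)$, apply Lemma \ref{l:cap} to each $\theta_\nu v$ and add the results. We obtain linear operators with
\begin{equation}\label{scale}
\begin{gathered}
T_rv=v+E_r'v+E_r''v\quad\text{on }\Gamma,\\
\|E_r'v\|_{k,r}\le C\tau\|v\|_{k+1,r},\qquad \|E_r''v\|_{\beta,r}\le C_\tau r^\gamma\|v\|_{k+1,r}.
\end{gathered}
\end{equation}
The function $T_rv$ is a combination of at most $C_\tau r^{-D}$ functions $\phi(\ell)$, and at most $C_\tau$ of the $\ell$ are positive at any point of $K$. If $v\ge0$, the coefficients lie in $[0,C_\tau\|v\|_\infty]$.

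\subsection{Caps of all sizes}\label{ss:all}

Put $r_j=2^{-j}r_0$. We first distribute an error made at scale $r_j$ over the scales $r_i$ with $i\ge j$. Choose $\eta\in C_c^\infty(\R^d)$ with integral $1$ and vanishing moments of orders $1,\dots,k$. Put $\eta_j=r_j^{-d}\eta(\cdot/r_j)$ and
\[
L_{jj}e=\eta_j*e,\qquad L_{ij}e=(\eta_i-\eta_{i-1})*e\quad(i>j).
\]
For $0<s\le k$ and $e\in C^s(\R^d)$,
\begin{equation}\label{LP}
e=\sum_{i\ge j}L_{ij}e,\qquad \|L_{ij}e\|_{k+1,r_i}\le C2^{-(i-j)s}\|e\|_{s,r_j}.
\end{equation}
The identity is a telescoping sum, and the estimate is clear for $i=j$. For $i>j$, the kernel and its derivatives annihilate polynomials of degree at most $k$. We may therefore replace $e$ by its Taylor remainder, which is at most $C(r_i/r_j)^s\|e\|_{s,r_j}$ on the support of the translated kernel.

Let $X$ be the Banach space of sequences $\mathbf v=(v_j)_{j\ge0}$ with finite norm $\|\mathbf v\|=\sup_j2^{j\beta}\|v_j\|_{k+1,r_j}$. Define
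\[
(S\mathbf v)_i=\sum_{j\le i}L_{ij}\big(E'_{r_j}v_j+E''_{r_j}v_j\big).
\]
By \eqref{scale}, and by \eqref{LP} with $s=k$ and $s=\beta$,
\[
2^{i\beta}\|(S\mathbf v)_i\|_{k+1,r_i}\le\sum_{j\le i}\Big(C\tau\,2^{-(i-j)(k-\beta)}+C_\tau r_j^\gamma\Big)\|\mathbf v\|\le\big(C\tau+C_\tau r_0^\gamma\big)\|\mathbf v\|.
\]
The two series converge because $k>\beta$ and $\beta>2$. Choose first $\tau$ and then $r_0$ so that $\|S\|\le1/5$ and $Rr_0<\operatorname{dist}(x_0,\Gamma)$.

We now reserve a positive amount at every scale. Let
\[
v_j^0=2^{-j\beta}\quad(j\ge1),\qquad v_0^0=u-\sum_{j\ge1}2^{-j\beta}.
\]
The last sum is less than $1/3$. Hence $v_j^0\ge2^{-j\beta}/2$ for all $j\ge0$, and $\|\mathbf v^0\|\le2$. The Neumann series gives $\mathbf v=(I+S)^{-1}\mathbf v^0$ with $\|\mathbf v-\mathbf v^0\|\le1/2$. Therefore
\[
0\le v_j\le3\cdot2^{-j\beta}\quad\text{for all }j.
\]
Put $G=\sum_jT_{r_j}v_j$. All the series below converge absolutely, and \eqref{scale} and \eqref{LP} give, on $\Gamma$,
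\[
G=\sum_jv_j+\sum_j\big(E'_{r_j}v_j+E''_{r_j}v_j\big)=\sum_i\big(v_i+(S\mathbf v)_i\big)=\sum_iv_i^0=u.
\]
Properties (a)--(c) follow from \eqref{caps} and the description of $T_r$ after \eqref{scale}. This proves Lemma \ref{l:main}.\qed

\section{Proofs of Theorems \ref{t:alg}, \ref{t:lower}, and \ref{t:flat}}\label{s:rest}

\subsection{Algebraic interfaces}

We use separation from a cone with an order unit, as in Putinar's Positivstellensatz \cite{Putinar}, and two classical theorems.
\begin{itemize}
\item (Paley--Wiener--Schwartz \cite[Chapter VII]{Schwartz}.) An entire function of exponential type on $\mathbb C^d$ with polynomial growth on $\R^d$ is the Fourier transform of a compactly supported distribution.
\item (Helgason \cite[Chapter I, Corollary 2.8]{Helgason}.) If a function in $C_c^\infty(\R^d)$ has integral zero over every hyperplane that misses a given compact convex set, then it vanishes outside that set.
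\end{itemize}

\begin{proof}[Proof of Theorem \ref{t:alg}]
Let $\cC$ be the convex cone of polynomials $\sum_ip_i(a_i\cdot x)+qF$, where the sum is finite, $|a_i|=1$, each $p_i$ is a polynomial convex on $I(a_i)$, and $q$ is any polynomial. Put $e=|x|^2$.

It suffices to prove that $-e\in\cC$. In that case, extend the corresponding $p_i$ from $I(a_i)$ by their tangent lines to convex functions $\psi_i$. Then $\sum_mx_m^2+\sum_i\psi_i(a_i\cdot x)$ is strictly convex and vanishes on $\Gamma$. Restriction to the lines through an interior point shows that it is nonpositive exactly on $K$.

Suppose that $-e\notin\cC$. For a unit vector $a$, the form $e-(a\cdot x)^2$ is a sum of squares of linear forms. So for every univariate polynomial $p$,
\begin{equation}\label{unit}
\tfrac12\max_{I(a)}|p''|\;e\pm p(a\cdot x)\in\cC.
\end{equation}
Every polynomial is a finite sum of ridge polynomials, and $te\in\cC$ exactly when $t\ge0$. It follows that $\pi(P)=\inf\{t:te-P\in\cC\}$ is finite and sublinear, with $\pi(\pm e)=\pm1$. By the Hahn--Banach theorem there is a linear functional $\Lambda\le\pi$ on polynomials. It satisfies $\Lambda(e)=1$ and $\Lambda\ge0$ on $\cC$. In particular it annihilates constants and multiples of $F$, and \eqref{unit} gives
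\begin{equation}\label{Lbound}
|\Lambda(p(a\cdot x))|\le\tfrac12\max_{I(a)}|p''|.
\end{equation}

We next extend $\Lambda$ to a distribution. By \eqref{Lbound}, $|\Lambda((a\cdot x)^m)|\le C^m$ for real unit vectors $a$. By polarization, $|\Lambda((\omega\cdot x)^m)|\le(C'|\omega|)^m$ for $\omega\in\mathbb C^d$. Hence
\[
\Phi(\omega)=\sum_{m\ge0}\frac{(-\mathrm i)^m}{m!}\Lambda\big((\omega\cdot x)^m\big)
\]
is entire of exponential type. Applying \eqref{Lbound} to the Taylor polynomials of sine and cosine gives $|\Phi(\omega)|\le|\omega|^2$ for real $\omega$. Thus $\Phi$ is the Fourier transform of a compactly supported distribution, of some finite order $s$. It agrees with $\Lambda$ on polynomials, and we call it $\Lambda$ too.

Polynomials are dense in $C^\infty$, so $F\Lambda=0$ and
\begin{equation}\label{Lpos}
\Lambda(\psi(a\cdot x))\ge0\quad\text{for every }\psi\in C^\infty(\R)\text{ that is convex on }I(a).
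\end{equation}
(For \eqref{Lpos}, add small multiples of $t^2$ to the approximating polynomials.) In particular, $\Lambda(\psi(a\cdot x))=0$ if $\psi$ vanishes on $I(a)$. Consequently, the convolution of $\Lambda$ with a mollifier supported in $B(0,\delta)$ has integral zero over every hyperplane missing $K+B(0,\delta)$. Helgason's theorem and the limit $\delta\to0$ give $\supp\Lambda\subset K$.

Apply Lemma \ref{l:main} with $\beta>d+2s+1$ and with a function $u$ equal to $1-\kappa e$ near $K$, where $\kappa>0$ is small. All derivatives of $\phi$ of positive order are bounded. By (a) and (b), the $j$th inner sum of \eqref{expansion} has $C^{s+1}$ norm $O(2^{j(D-\beta+2s+2)})$ on bounded sets, so the series converges in $C^{s+1}$ there. By \eqref{Lpos}, $\Lambda(G)\ge0$.

On a small neighborhood of $K$, the zero set of $F$ is $\Gamma$, where $\nabla F\ne0$ and $G=u$. So $(G-u)/F$ is of class $C^s$ on this neighborhood, and $F\Lambda=0$ yields $\Lambda(G)=\Lambda(u)=-\kappa<0$. This is a contradiction.
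\end{proof}

\subsection{Lower bounds}

Let $K\in C^2_+$. Choose orthonormal coordinates $(y,z)\in\R^D\times\R$ and a box $\{|y|_\infty\le y_0,\ |z|\le z_0\}$ in $\Omega$ in which $K$ is given by $z\ge f(y)$, with $|f|\le z_0/2$ and $cI\le\nabla^2f\le CI$. For small $h$, let $J_y=\{(y,z):|z-f(y)|<h\}$. We need two elementary facts.

First, if $\cN$ is convex or concave on $J_y$, then
\begin{equation}\label{segment}
\int_{J_y}|\chi-\cN|^p\,dz\ge ch.
\end{equation}
To see this, take $0<t<h/2$. At the four heights $f(y)+t+mh/2$, $m=-2,-1,0,1$, the function $\chi$ has the values $1,1,0,0$, with second differences $-1$ and $1$. The second differences of $\cN$ cannot have opposite signs, so the error is at least $1/4$ at one of these points. Now integrate in $t$.

Second, if $\nabla^2w\ge cI$ on a compact convex subset of $\R^m$ with $m\in\{1,2\}$, then
\begin{equation}\label{sublevel}
\big|\{|w|<h\}\big|\le Ch^{m/2}.
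\end{equation}
Along a ray from the minimum point we have $w'(r)\ge cr$. The set thus meets the ray in an interval whose endpoints satisfy $r_2^2-r_1^2\le4h/c$, which gives \eqref{sublevel}.

\begin{proof}[Proof of Theorem \ref{t:lower}]
(i) Fix all coordinates except $y_1$ and $z$. The first-layer breaking lines cut the strictly convex curve $z=f$ into at most $2n+1$ arcs, each contained in one cell of their arrangement. In each of these cells the second layer contributes at most $n_2$ lines. If $J_y$ meets none of these at most $n+(2n+1)n_2$ lines, then $\cN$ is affine on $J_y$. By \eqref{sublevel}, one line meets $J_y$ for a set of $y_1$ of measure at most $C\sqrt h$. With $h=c(nn_2)^{-2}$, estimate \eqref{segment} therefore holds for at least half of all $y_1$. Integration in $y$ proves the first claim.

As $\varepsilon\to0$, $\|\chi-\cN_{g,\varepsilon}\|^p_{L^p(\Omega)}$ tends to $|(K\triangle K_g)\cap\Omega|$. By convexity this is at most $Cd_H(K,K_g)$, which proves the second claim.

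(ii) A $d$--$n$--$1$--$1$ function is convex or concave on each $J_y$ that meets no first-layer hyperplane. If $d\ge3$, then \eqref{sublevel} with $m=2$ shows that one hyperplane meets $J_y$ for a set of $y$ of measure at most $Ch$. Taking $h=c/n$ proves the second claim.

For the first claim, write the neurons of $g$ as $\sigma(\ell_i)$ with $\ell_i=\alpha_i\cdot y+\alpha_i'z-b_i$. For a large constant $A$, call $y$ good if $|y|_\infty\le y_0/2$ and
\[
|\alpha_i+\alpha_i'\nabla f(y)|_\infty\ge A\sqrt h\,|\alpha_i'|\quad\text{for all }i.
\]
Each $i$ excludes a set of measure at most $C(A\sqrt h)^D$. So for $h=cn^{-2/D}$ the good set has measure bounded below. For good $y$, $0<t<h$, and each signed coordinate vector $e$ of $\R^D$, put
\[
x=(y,f(y)-t)\notin K,\qquad x_e=\big(y+\sqrt h\,e,\ f(y+\sqrt h\,e)+t\big)\in K.
\]
Then $\ell_i(x_e)-\ell_i(x)=\sqrt h\,e\cdot(\alpha_i+\alpha_i'\nabla f(y))+O(h|\alpha_i'|)$. For each $i$ this is nonnegative for some $e$. Hence $g(x)\le\sum_eg(x_e)$, and the same inequality holds for $\cN_g=\min\{1,g\}$. It follows that
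\[
|\chi-\cN_g|(x)+\sum_e|\chi-\cN_g|(x_e)\ge1.
\]
The maps from $(y,t)$ to $x$ and to $x_e$ are injective and preserve volume. Taking $p$th powers and integrating gives $\|\chi-\cN_g\|^p_{L^p(\Omega)}\ge ch$.

(iii) We use the standard VC dimension argument. Let $f$ describe the ball, and fix a nonzero $0\le\theta\in C_c^\infty((0,1)^D)$. For small $r$, take $M\asymp r^{-D}$ cubes $r(\nu+(0,1)^D)$ in the chart. For $\omega\in\{0,1\}^M$, replace $f$ by
\[
f(y)+\kappa r^\beta\sum_\nu\omega_\nu\,\theta(y/r-\nu).
\]
For a small fixed $\kappa$, all the resulting bodies are in $C^\beta_+$ and in the given neighborhood. Their step functions $\chi_\omega$ equal $\omega_\nu$ on disjoint sets $B_\nu$ of volume $cr^{D+\beta}$.

Suppose that each $\chi_\omega$ has an approximant with $\|\chi_\omega-\cN_\omega\|^p_{L^p(\Omega)}\le c_1r^\beta$. Choose $\omega$ and points $x_\nu\in B_\nu$ uniformly and independently. For small $c_1$, the expected number of $\nu$ with $\mathbf 1[\cN_\omega(x_\nu)>1/2]\ne\omega_\nu$ is at most $M/8$. So for some choice of the points, half of all $\omega$ are within Hamming distance $M/4$ of a pattern realized by a network. A Hamming ball of this radius has at most $2^M\exp(-M/8)$ elements, so at least $\frac12\exp(M/8)$ patterns are realized. By the Sauer--Shelah lemma, the VC dimension of the architecture is at least $cM$.

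A ReLU architecture of fixed depth with $W$ parameters has VC dimension $O(W\log W)$ \cite{BHLM}. Hence $M\le Cn\log n$, which is false when $r$ is a small multiple of $(n\log n)^{-1/D}$.
\end{proof}

\subsection{Vanishing curvature}\label{ss:flat}

The example builds on the known fact that a convex binary sextic need not be a sum of sixth powers of linear forms (see \cite{Reznick}). We turn this into an inequality that forces a nearly tangent neuron at every flat point.

\begin{proof}[Proof of Theorem \ref{t:flat}]
The Hessian of $|y|^6$ is at least $6|y|^4I$, and that of $\operatorname{Re}(y_1+\mathrm iy_2)^6$ has eigenvalues $\pm30|y|^4$. So $\nabla^2Q\ge|y|^4I$, which gives the first assertion.

\emph{Step 1.} We construct a compactly supported signed measure $\mu$ on $\R^2$ such that
\begin{equation}\label{mu}
\mu(\ell)=0\ \text{ and }\ \mu(\sigma(\ell))\ge0\ \text{ for all affine }\ell,\qquad \mu(Q)<0.
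\end{equation}
Let $\rho\in C_c^\infty(\R)$ be even and vanish near $0$, and write $\rho(b)=\tilde\rho(b^2)$. The function $\Psi_\rho(y)=-\frac1\pi\int_\R\tilde\rho\,'(|y|^2+t^2)\,dt$ is in $C_c^\infty(\R^2)$. In polar coordinates one sees that its integral over the line $a\cdot y=b$, $|a|=1$, is $\rho(b)$. For two such functions $\rho_0$ and $\rho_1$, let $\mu$ have the density
\[
\Delta\Psi_{\rho_0}-\operatorname{Re}(\partial_1+\mathrm i\partial_2)^6\Psi_{\rho_1}.
\]
For $a=(\cos\alpha,\sin\alpha)$, the image of $\mu$ under $y\mapsto a\cdot y$ has density $\rho_0''-\rho_1^{(6)}\cos6\alpha$. So $\mu$ annihilates affine functions, and
\[
\mu(\sigma(a\cdot y-b))=\rho_0(b)-\rho_1^{(4)}(b)\cos6\alpha,\qquad \mu((a\cdot y)^6)=30(M_0-M_1\cos6\alpha),
\]
where $M_0=\int b^4\rho_0\,db$ and $M_1=\int b^4\rho_1^{(4)}\,db$. From $32\cos^6t=10+15\cos2t+6\cos4t+\cos6t$ we get
\[
Q(y)=\frac{32}{2\pi}\int_0^{2\pi}(a\cdot y)^6\Big(\frac1{10}+\frac13\cos6\alpha\Big)d\alpha,\qquad\text{so}\qquad \mu(Q)=96M_0-160M_1.
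\]
Take $\rho_1(b)=(\zeta(b/L)-\zeta(b))/|b|$. Since $\rho_1^{(4)}=24|b|^{-5}$ for $2\le|b|\le L$, both $M_1$ and $\int b^4|\rho_1^{(4)}|\,db$ equal $48\log L+O(1)$. Choose $\rho_0\ge|\rho_1^{(4)}|$ with $M_0=48\log L+O(1)$. Then \eqref{mu} holds for large $L$.

\emph{Step 2.} Write $Y=(v,y)\in\R^{d-3}\times\R^2$ and $f(Y)=\frac12(|v|^2+Q(y))$. Regard $\mu=\mu_+-\mu_-$ as a measure on the plane $v=0$. Let $\lambda$ be the uniform probability measure on the vertices of a cube in $\R^D$, centered at $0$, whose interior contains $\supp\mu$. Put
\[
\nu_+=\mu_++\kappa\lambda,\qquad \nu_-=\mu_-+\kappa\delta_0,
\]
where $\delta_0$ is the unit mass at $0$ and $\kappa>0$ is so small that $\nu_+(f)<\nu_-(f)$. The two measures have the same mass and barycenter. Let $\tilde\nu_\pm$ be their images under $Y\mapsto(Y,z)=(Y,f(Y)\pm t)$. There is $t>0$ for which $\tilde\nu=\tilde\nu_+-\tilde\nu_-$ annihilates $z$, and hence every affine function on $\R^d$.

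We claim that there is a constant $C_0$ such that, for affine $\ell$,
\begin{equation}\label{tilt}
\tilde\nu(\sigma(\ell))<0\quad\Longrightarrow\quad|\nabla_Y\ell|<C_0|\partial_z\ell|.
\end{equation}
Since $\tilde\nu(\sigma(\ell))=\tilde\nu(\sigma(-\ell))$, the hypothesis forces $\ell$ to take both signs on $\supp\tilde\nu_-$. So $\ell$ vanishes somewhere on the convex hull $Z$ of this support, and we may normalize $|\nabla\ell|=1$. If the claim failed, compactness would give a nonconstant $\ell$, independent of $z$, with a zero in $Z$ and $\tilde\nu(\sigma(\ell))\le0$. This $\ell$ takes both signs on the vertices of the cube. By \eqref{mu} and the strict Jensen inequality,
\[
\tilde\nu(\sigma(\ell))\ge\kappa\big(\lambda(\sigma(\ell))-\sigma(\ell(0))\big)>0,
\]
a contradiction.

\emph{Step 3.} Let $\omega\in\R^{d-2}$ be a unit vector, and identify $\omega^\perp$ isometrically with $\R^{d-3}$. For small $h$, put
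\[
A(v,y,z)=\big((1-hz)\omega+\sqrt h\,v,\ h^{1/6}y\big).
\]
The composition of $|w|^2+Q(y)-1$ with $A$ is $2h(f(Y)-z)+h^2z^2$. So $A$ maps $\supp\tilde\nu_+$ into $K$ and $\supp\tilde\nu_-$ into its complement, in both cases at distance at least $c_0h$ from $\Gamma$. The constant $c_0$ does not depend on $\omega$.

Suppose that $g\in\cG_n$ and $d_H(K,K_g)<c_0h$. Since $K_g$ is convex, $g\circ A\le1$ on $\supp\tilde\nu_+$. Also $g\circ A>1$ on $\supp\tilde\nu_-$. Thus $\tilde\nu(g\circ A)<0$, and \eqref{tilt} applies to some neuron of $g\circ A$. If $a$ is the $w$-component of the weight vector of that neuron in $g$, then
\[
\sqrt h\,|a-(a\cdot\omega)\omega|<C_0h\,|a\cdot\omega|.
\]
Hence $a\ne0$, and $\omega$ is within angle $C_0\sqrt h$ of $a$ or $-a$. As $\omega$ was arbitrary, $2n$ caps of this radius cover the sphere $S^{d-3}$. This requires $nh^{(d-3)/2}\ge c$, which proves the theorem.
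\end{proof}

\section{Examples}\label{s:ex}

\subsection{A spherical interface}

For the unit ball, the coordinate directions suffice. With $n=2dm$, take
\[
g(x)=\frac2m\sum_{l=1}^d\sum_{i=1}^m\Big[\sigma\Big(x_l-\frac{2i-1}{2m}\Big)+\sigma\Big(-x_l-\frac{2i-1}{2m}\Big)\Big].
\]
The terms involving $x_l$ sum to the upper envelope of the tangents to $x_l^2$ at the points $i/m$, $|i|\le m$. So $1-d^3/n^2\le g\le1$ on the sphere. For $n^2>d^3$, the breaking surface lies between the spheres of radii $1$ and $(1-d^3/n^2)^{-1}$. Accuracy $\varepsilon$ thus takes $O(d^{3/2}\varepsilon^{-1/2})$ neurons, whereas \eqref{polytope} calls for order $\varepsilon^{-(d-1)/2}$.

\subsection{A family of sextic interfaces}

For $d\ge5$ and $\kappa\ge0$, let $K_\kappa=\{|w|^2+Q(y)+\kappa|y|^2\le1\}$. Theorems \ref{t:main}, \ref{t:lower}, and \ref{t:flat} give
\[
\delta_n(K_\kappa)\asymp n^{-2}\quad(\kappa>0),\qquad \delta_n(K_0)\ge cn^{-2/(d-3)}.
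\]
For small $\kappa>0$, \eqref{mu} shows that the defining polynomial is not a sum of convex ridge functions on $\R^d$. Theorem \ref{t:alg} supplies another defining function that is. With weights of both signs, $K_0$ is also approximated to order $n^{-2}$ within any bounded domain containing it, by interpolating ridge polynomials. The loss at $\kappa=0$ is therefore due to positivity alone.

\subsection{Sections of the cross-polytope}

Let $g=\sum_{i=1}^n\sigma(\ell_i)$ with $K_g$ nonempty and bounded. Put $L=\sum_i\ell_i$, and choose $M>0$ with $L+M\ge0$ on $K_g$. Since $2g=\sum_i|\ell_i|+L$,
\[
K_g=\Big\{x:\sum_{i=1}^n|\ell_i(x)|+|L(x)+M|\le2+M\Big\}.
\]
So $K_g$ is affinely equivalent to a section of the cross-polytope in $\R^{n+1}$ by an affine subspace. By Theorem \ref{t:main}, such sections approximate every body in $C^\infty_+$ to order $n^{-2}$. Central sections approximate only polars of zonoids, and even for the ball their error is at least $cn^{-\frac12-\frac3{2(d-1)}}$ \cite{BLM}.

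\begin{thebibliography}{99}
\bibitem{AXK} B. Amos, L. Xu, and J. Z. Kolter, \emph{Input convex neural networks}, Proc. ICML, 2017.
\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, \emph{Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks}, J. Mach. Learn. Res., 20 (2019).
\bibitem{BLM} J. Bourgain, J. Lindenstrauss, and V. Milman, \emph{Approximation of zonoids by zonotopes}, Acta Math., 162 (1989).
\bibitem{CCL} Z. Cai, J. Choi, and M. Liu, \emph{ReLU neural network approximation to piecewise constant functions}, arXiv:2410.16506, 2024.
\bibitem{CPV} A. Caragea, P. Petersen, and F. Voigtlaender, \emph{Neural network approximation and estimation of classifiers with classification boundary in a Barron class}, Ann. Appl. Probab., 33 (2023).
\bibitem{Dudley} R. M. Dudley, \emph{Metric entropy of some classes of sets with differentiable boundaries}, J. Approx. Theory, 10 (1974).
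\bibitem{FI} M. S. Floater and A. Iske, \emph{Multistep scattered data interpolation using compactly supported radial basis functions}, J. Comput. Appl. Math., 73 (1996).
\bibitem{FJ} M. Frazier and B. Jawerth, \emph{A discrete transform and decompositions of distribution spaces}, J. Funct. Anal., 93 (1990).
\bibitem{Gruber} P. M. Gruber, \emph{Aspects of approximation of convex bodies}, in Handbook of Convex Geometry, North-Holland, 1993.
\bibitem{Helgason} S. Helgason, \emph{The Radon Transform}, 2nd ed., Birkh\"auser, 1999.
\bibitem{HN} J. W. Helton and J. Nie, \emph{Semidefinite representation of convex sets}, Math. Program., 122 (2010).
\bibitem{Matousek} J. Matou\v{s}ek, \emph{Improved upper bounds for approximation by zonotopes}, Acta Math., 177 (1996).
\bibitem{PS} X. Pan and V. Srikumar, \emph{Expressiveness of rectifier networks}, Proc. ICML, 2016.
\bibitem{PV} P. Petersen and F. Voigtlaender, \emph{Optimal approximation of piecewise smooth functions using deep ReLU neural networks}, Neural Networks, 108 (2018).
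\bibitem{Putinar} M. Putinar, \emph{Positive polynomials on compact semi-algebraic sets}, Indiana Univ. Math. J., 42 (1993).
\bibitem{Reznick} B. Reznick, \emph{Blenders}, in Notions of Positivity and the Geometry of Polynomials, Birkh\"auser, 2011.
\bibitem{Sch21} C. Scheiderer, \emph{Second-order cone representation for convex subsets of the plane}, arXiv:2004.04196, 2020.
\bibitem{Sch25} C. Scheiderer, \emph{Smooth hyperbolicity cones are second-order cone representable}, arXiv:2509.17121, 2025.
\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{Schwartz} L. Schwartz, \emph{Th\'eorie des distributions}, Hermann, 1966.
\bibitem{Siegel} J. W. Siegel, \emph{Optimal approximation of zonoids and uniform approximation by shallow neural networks}, arXiv:2307.15285, 2023.
\bibitem{YS} J.-Q. Yang and L. Shi, \emph{Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints}, arXiv:2610.36854, 2026.
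\bibitem{YZ} Y. Yang and D.-X. Zhou, \emph{Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression}, arXiv:2304.01561, 2023.
\end{thebibliography}

\end{document}
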